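# Worst case accuracy of risk sensitive adaptive control at and beyond the small risk threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controlled Markov process with an unknown parameter is observed for a nonrandom time $T$, and then one of $k\ge2$ given control functions is fixed, possibly at random. The minimax expected excess of the long run risk sensitive cost is studied over all models whose Dobrushin coefficient is at most $\delta<1$ and whose cost, multiplied by the risk factor, has span at most $g$. Let $\delta,g,k$ be fixed and $T\to\infty$. Under the small risk condition $\delta e^g<1$ the excess is polynomially small. For $\delta e^g=1$ it is asymptotic to $0.2975\ldots(1-1/k)g/\log T$. For $\delta e^g>1$ it tends to $(1-1/k)\log(\delta e^g)$. An explicit scaling function describes the transition. Controls that continue to learn after time $T$, with the cost conditioned on the history up to $T$, have the same limit above the threshold and the same order at the threshold.

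## 1. INTRODUCTION

Consider a Markov process $(X_n)$ on a measurable space $E$, controlled by actions $v_n\in U$. Its transition kernel $P^{\alpha v}(x,\cdot)$ depends on an unknown parameter $\alpha\in A$. For a measurable running cost $c$ and a risk factor $\gamma>0$ put

$$J_x^\alpha((v_n))=\limsup_{n\to\infty}\frac1n\log E_x^\alpha\exp\Big(\sum_{i<n}\gamma c(X_i,v_i)\Big).\tag{1}$$

Duncan, Pasik-Duncan and Stettner [6] reduce the minimization of (1) to a finite family of control functions $u_1,\dots,u_k:E\to U$. They test these functions until a nonrandom time $T$ and then fix one of them. Their criterion is the excess

$$\limsup_{n\to\infty}E_x^\alpha\,\frac1n\log E_x^\alpha\Big[\exp\Big(\sum_{i<n}\gamma c(X_i,v_i)\Big)\Big|\,\mathcal F_T\Big]-\lambda_\alpha,\tag{2}$$

where $\mathcal F_T$ is the history up to time $T$. They show that it can be made small for all $\alpha$.

In this paper $\lambda_\alpha=\min_j\sup_xJ_x^\alpha(u_j)$. Under the assumptions of [6] this differs from the optimal cost by at most the accuracy of the family. In the examples below it is exactly the optimal cost.

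In [6] the transition densities are positive, bounded and continuous. In addition, either their ratios are bounded, or a tightness condition and the small risk condition of Di Masi and Stettner [4] hold. After a constant is added to $c$, the small risk condition consists of the inequality $\delta e^g<1$ and the following two bounds, where $0<\delta<1$ and $g>0$.

**(C1)** $P^{\alpha v}(x,B)-P^{\alpha v'}(x',B)\le\delta$ for all $\alpha,v,v',x,x'$ and measurable $B$.

**(C2)** $0\le\gamma c\le g$.

The time $T$ in [6] comes from compactness and large deviations arguments, and it depends on the whole model. This leads to the question considered here:

*How small can (2) be made at time $T$ in every model that satisfies (C1) and (C2)?*

A model consists of $E,U,A$, the kernels, $c$, $\gamma$, the initial state and $k\ge2$ measurable control functions. The controller knows all of these. An adaptive control may use the observed states and an independent random variable $\zeta$, and $\mathcal F_T=\sigma(\zeta,X_0,\dots,X_T)$. Define

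$$\varepsilon_T=\sup_{\text{models}}\ \inf_{\text{adaptive controls}}\ \sup_{\alpha\in A}\ (\text{the excess (2)}).$$

Define $\bar\varepsilon_T\ge\varepsilon_T$ in the same way with the controls that are *fixed at time $T$*. These satisfy $v_n=u_j(X_n)$ for $n\ge T$, with an $\mathcal F_T$-measurable index $j$. Both procedures of [6] are of this kind.

Throughout the paper $\delta$ is fixed and

$$\ell=\log(1/\delta),\qquad R=e^g,\qquad \beta=g-\ell,\qquad N=\frac{\log T}{\ell},\qquad\theta=N\beta .$$

Let $\psi(s)=s/(1-e^{-s})$, with $\psi(0)=1$. For $x\ge0$ let $y_\theta(x)$ be the larger root of $y(y-\theta)=x\psi(x-\theta)$, and put

$$\Phi(\theta)=\sup_{x\ge0}\,(y_\theta(x)-x).\tag{3}$$

In particular $\Phi(0)=\max_{x>0}x\big((1-e^{-x})^{-1/2}-1\big)=0.2975\ldots$. The following asymptotic regime is used.

**(C3)** $T\to\infty$, and $g$ and $k$ may depend on $T$ in such a way that $g$ is bounded, $\theta$ is bounded below, and $\log k=o(\log T)$.

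The main result, contained in Theorems 2 and 3, is that under (C3)

$$\bar\varepsilon_T\sim\Big(1-\frac1k\Big)\frac{\Phi(\theta)}{N}.\tag{4}$$

Under (C3), $\varepsilon_T$ has the same order as $\bar\varepsilon_T$, and $\varepsilon_T\sim\bar\varepsilon_T$ if $k\to\infty$ or $\liminf\theta\ge\log2$. For fixed $g<\ell$ and fixed $k$ it is also shown that, for large $T$,

$$C^{-1}\,T^{-(\ell-g)/\ell}/\log T\ \le\ \bar\varepsilon_T\ \le\ C\,T^{-(\ell-g)/(2\ell-g)}\sqrt{\log T}.\tag{5}$$

Thus every accuracy $\varepsilon>0$ can be reached in a time that depends only on $\delta,g,k,\varepsilon$ if and only if $\delta e^g\le1$. No densities, continuity or compactness are needed for this. At $\delta e^g=1$ the time is exponential in $1/\varepsilon$. The exact exponent in (5) is not determined here. Neither is the exact constant for $\varepsilon_T$ when $k$ is bounded and $\theta$ has a limit below $\log2$.

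Cavazos-Cadena and Fernández-Gaucherand [2] showed that a costly transient state can dominate (1) when the risk factor is large. Pitera and Stettner [10] obtained a sharp bound on the cost for the solvability of the multiplicative Poisson equation under mixing. These results concern a known kernel, and the two-state example in Section 4 uses the same mechanism. Estimators of growth rates such as (1) are studied in [5] and [11]. Recent sample complexity bounds for exponential utility [1], [7] concern discounted or finite horizon criteria. No lower bound for (2) appears to have been published.

Section 2 determines how closely finitely many exponential moments fix the long run cost. This is the main step, and it uses a scaling limit that is valid for all kernels satisfying (C1). Section 3 gives an adaptive procedure that observes only the costs. Section 4 gives the lower bounds, which hold for finite models with positive transition probabilities and observed states.

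## 2. THE RISK SENSITIVE COST AND FINITE HORIZON MOMENTS

In this section $\theta$ denotes a real number. Some properties of (3) are recorded first.

**Lemma 1.** *The function $\Phi$ is continuous and positive. Moreover $\Phi(\theta)\ge\theta$, with equality if and only if $\theta\ge\log2$.*

Proof. Since $1/\psi(s)=\int_0^1e^{-st}dt$, the function $\psi$ is positive and increasing. Also $\psi(s)-s=\psi(-s)$. Hence $y=y_\theta(x)$ satisfies
$$(y-x)(y+x-\theta)=x\psi(\theta-x).$$
As $y\ge y_\theta(0)=\max(\theta,0)$, this gives $0<y-x\le\psi(\theta-x)$ for $x>0$. The last bound tends to zero as $x\to\infty$, locally uniformly in $\theta$. Continuity, positivity and $\Phi(\theta)\ge\theta$ follow.

For $\theta,x>0$ the inequality $y_\theta(x)\le x+\theta$ is equivalent to $\psi(x-\theta)\le x+\theta$, that is, to $\psi(\theta-x)\le2\theta$. It holds for all $x>0$ exactly when $\psi(\theta)\le2\theta$, that is, when $\theta\ge\log2$. ∎

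For probability measures write $\|\nu-\nu'\|=\sup_B|\nu(B)-\nu'(B)|$. A *system* consists of a kernel $P$ with $\|P(x,\cdot)-P(x',\cdot)\|\le\delta$ for all $x,x'$, a measurable function $Y$ with values in $[1,R]$, and an initial law $\mu$. The kernel has a unique invariant law $\pi$, and $\|P^n(x,\cdot)-\pi\|\le\delta^n$. Put

$$h_n(x)=E_x\prod_{i<n}Y(X_i),\qquad Z_n=\pi(h_n),\qquad r_n=\frac{Z_{n+1}}{Z_n},\qquad\lambda=\limsup_{n\to\infty}\frac1n\log\mu(h_n).$$

On the set $\mathcal P$ of probability measures define $\Psi\nu=(Y\nu)P/\nu(Y)$. Then

$$\nu(h_n)=\prod_{i<n}(\Psi^i\nu)(Y),\qquad r_n=(\Psi^n\pi)(Y).\tag{6}$$

The sets $\Psi^n\mathcal P$ decrease with $n$. Let $\Delta_n$ be $R-1$ times the diameter of $\Psi^n\mathcal P$. The next lemma refines the usual contraction estimate for $\Psi$ (see [3]).

**Lemma 2.** *For every system,*

$$|\lambda-\log\nu(Y)|\le\Delta_n\qquad(\nu\in\Psi^n\mathcal P),\tag{7}$$

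$$\Delta_n\le\Big(\sum_{i=1}^ne^{-\beta i}\Big)^{-1}\qquad(n\ge1),\tag{8}$$

$$\Delta_n\le2\Delta_m\,e^{\beta(n-m)}\min\{e^{-\lambda(n-m)},\,Z_m/Z_n\}\qquad(0\le m\le n).\tag{9}$$

Proof. The values of $\log\nu(Y)$ on $\Psi^n\mathcal P$ differ by at most $\Delta_n$. By (6), $\lambda$ is an upper limit of averages of such values. This gives (7).

Let $d=\|\nu-\nu'\|$ and suppose that $\nu(Y)\ge\nu'(Y)$. Put $s=(\nu-\nu\wedge\nu')(Y)$, so that $s\le Rd$ and $\nu(Y)\ge1-d+s$. Both $Y\nu/\nu(Y)$ and $Y\nu'/\nu'(Y)$ dominate $Y(\nu\wedge\nu')/\nu(Y)$. Their distance is therefore at most $s/\nu(Y)$. Applying $P$ gives

$$\|\Psi\nu-\Psi\nu'\|\le\frac{e^\beta d}{\max\{\nu(Y),\,\nu'(Y),\,1+(R-1)d\}}.\tag{10}$$

Thus $\Delta_{n+1}\le e^\beta\Delta_n/(1+\Delta_n)$, and (8) follows by taking reciprocals.

Now fix $\nu\in\Psi^m\mathcal P$. By (6) and (10), every element of $\Psi^n\mathcal P$ is within distance
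$$\frac{\Delta_m\,e^{\beta(n-m)}}{(R-1)\,\nu(h_{n-m})}$$
of $\Psi^{n-m}\nu$. For $\nu=\Psi^m\pi$ one has $\nu(h_{n-m})=Z_n/Z_m$. Splitting the product (6) into blocks shows that $\sup_{j\ge m}(\Psi^j\mu)(h_{n-m})\ge e^{\lambda(n-m)}$. This proves (9). ∎

Near the threshold the moments $Z_n$ have a scaling limit. It solves a renewal equation whose kernel is monotone after an exponential weighting. For a measure $a$ on $[0,\infty)$ write $\hat a(s)=\int e^{-st}a(dt)$.

**Proposition 1.** *Consider a sequence of systems, indexed by integers $H\to\infty$, such that $H\beta\to\theta\in\mathbb R$ and $H\lambda\to\xi<\infty$. Along a subsequence, $Z_{\lfloor tH\rfloor}$ converges locally uniformly to a locally Lipschitz function $Z(t)$. Moreover, there is a locally finite positive measure $a$ on $[0,\infty)$ such that:*

(i) *$Z(t)=1+\int_0^ta([0,s])\,Z(t-s)\,ds$ for $t\ge0$;*

(ii) *on $(0,\infty)$ the measure $e^{-\theta s}a(ds)$ has a nonincreasing density;*

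(iii) *$\hat a(\xi)\le\xi$, with equality if $\xi>\theta$.*

Proof. Let $L=\lfloor\sqrt H\rfloor$. The $O$ and $o$ estimates below are uniform for indices up to any fixed multiple of $H$.

*Bounds on the moments.* By (8), $\Delta_i=O(1/i)$ for $i\ge1$. Hence (6) and (7) give $\sup h_n\le H^{O(1)}$. Since $\delta^LH^{O(1)}\to0$,

$$\sup_x|P^Lh_n(x)-Z_n|=o(1).\tag{11}$$

The Markov property gives $\mu(h_{jn})\ge(\inf h_n)^j$, so $\inf h_n\le e^{n\lambda}$. Also $h_{n+L}\ge P^Lh_n$. Therefore

$$1\le Z_n\le e^{(n+L)\lambda}+o(1)=e^{\xi n/H}+o(1).\tag{12}$$

*The renewal equation.* Put $f=Y-1\ge0$. The product of the factors $1+f(X_j)$ is expanded as in the Mayer expansion of statistical mechanics. Call a finite set of integers a cluster if its consecutive elements differ by at most $L$. Define

$$C_i=\sum_S\prod_{j\in S}f(X_j),\qquad\varphi_i(x)=E_xC_i,\qquad a_i=\pi(\varphi_i),$$

where $S$ runs over the clusters with minimum $0$ and maximum $i$. Put $a_i=0$ for $i<0$.

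Group the subsets of $\{0,\dots,n\}$ that contain $0$ according to their maximal initial cluster. This gives
$$f(X_0)\prod_{j=1}^nY(X_j)=\sum_{i=0}^nC_i\prod_{j=i+L+1}^nY(X_j).$$
Take stationary expectations, condition the $i$th term on $X_0,\dots,X_i$, and use (11). The result is

$$Z_{n+1}-Z_n=(1+o(1))\sum_{i=0}^na_i\,Z_{(n-i-L)^+}.\tag{13}$$

Summing (13) over $H$ consecutive indices beyond $tH$ and using (12) shows that

$$\sum_{i\le tH}a_i=O(1/H)\quad\text{for each }t.\tag{14}$$

Then (13) gives $Z_{n+1}-Z_n=O(1/H)$. Along a subsequence, $Z_{\lfloor tH\rfloor}$ therefore converges as stated, and the measures with mass $Ha_i$ at $i/H$ converge vaguely to a measure $a$. Summing (13) over $n<\lfloor tH\rfloor$ and passing to the limit gives
$$Z(t)=1+\int a(ds)\int_0^{(t-s)^+}Z(u)\,du,$$
which is (i) by Fubini's theorem.

*Monotonicity.* For bounded $\varphi\ge0$,

$$P^i\varphi\le\pi(\varphi)+\delta^i\sup\varphi.\tag{15}$$

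Put $s_n=\sup\varphi_n$, $S_n=\sum_{i=1}^n\delta^is_{n-i}$ and $b_n=\sum_{i=1}^La_{n-i}$. For $n\ge1$ one has $\varphi_n=f\sum_{i=1}^{\min(L,n)}P^i\varphi_{n-i}$. Hence (15) gives
$$s_n\le(R-1)(S_n+b_n),\qquad S_{n+1}=\delta(S_n+s_n)\le e^\beta S_n+\delta(R-1)b_n .$$
Here $S_1\le\delta(R-1)\to1-\delta$, and $\sum_{n\le tH}b_n=O(L/H)$ by (14). Consequently

$$s_n\le\frac{(1-\delta)^2}{\delta}\,e^{\beta n}+o(1)\qquad(n\ge1).\tag{16}$$

Fix $t>0$ and let $q=\lfloor tH\rfloor$, so that $q>L$ for large $H$. Split a cluster from $0$ to $m+q$ between its last element $m-i\le m$ and its next element $m+j$. Then $i\ge0$, $j\ge1$ and $i+j\le L$. The Markov property and (15) give
$$a_{m+q}\le\sum_{i=0}^{L-1}w_i\,a_{m-i},\qquad w_i=\sum_{j=1}^L\big(a_{q-j}+\delta^{i+j}s_{q-j}\big).$$
By (14) and (16),
$$\sum_{i=0}^{L-1}w_i\le O(L/H)+\frac{\delta}{(1-\delta)^2}\max_{1\le j\le L}s_{q-j}\le e^{\theta t}+o(1).$$

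Let $\chi\ge0$ be continuous with compact support in $(0,\infty)$. Multiply the bound for $a_{m+q}$ by $H\chi(m/H)$ and sum over $m$. Since $L/H\to0$, the limit is
$$\int\chi(s-t)\,a(ds)\le e^{\theta t}\int\chi(s)\,a(ds).$$
Thus $a_\theta(ds)=e^{-\theta s}a(ds)$ satisfies $a_\theta(B+t)\le a_\theta(B)$ for all Borel $B\subset(0,\infty)$ and $t>0$. Its distribution function is monotone and midpoint concave on $(0,\infty)$, hence concave. This proves (ii).

*The growth rate.* By (12), $\hat Z(s)=\int_0^\infty e^{-st}Z(t)\,dt$ is finite for $s>\xi$. By (i),
$$s-\hat a(s)=1/\hat Z(s)>0\qquad(s>\xi).$$
Letting $s\downarrow\xi$ gives $\hat a(\xi)\le\xi$.

If $\xi>\theta$, then (8) and (9) with $m=H$ give $\sum_{n=H}^\infty\Delta_n=O(1)$. By (7), $e^{-\xi t}Z(t)$ is then bounded away from zero on $[0,\infty)$. Hence $\hat Z(s)\to\infty$ as $s\downarrow\xi$, and $\hat a(\xi)=\xi$. ∎

Quantities that belong to a second system are marked with a tilde. Let $W_H$ be the supremum of $\lambda-\tilde\lambda$ over all pairs of systems such that

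$$|\log Z_n-\log\tilde Z_n|\le H^{-2}\qquad(n\le H+1).\tag{17}$$

For given $g$, the number $W_H$ is nonincreasing in $H$.

**Theorem 1.** *If $H\to\infty$, $g$ is bounded and $H\beta$ is bounded below, then*
$$W_H\le(1+o(1))\,\Phi(H\beta)/H.$$

Proof. Take any sequence of pairs that satisfy (17) and $\tilde\lambda\le\lambda$. It suffices to bound $\lambda-\tilde\lambda$ along a subsequence. By (7) and (17),

$$\lambda-\tilde\lambda\le\Delta_H+\tilde\Delta_H+2H^{-2}.\tag{18}$$

After passing to a subsequence, one of four cases occurs.

*Case 1: $H\beta\to\theta\in\mathbb R$ and $H\lambda\to\xi<\infty$.* It can be assumed that $H\tilde\lambda\to\tilde\xi$ and that the conclusion of Proposition 1 holds for both systems. It is enough to show that $\xi\le y_\theta(\tilde\xi)$. This is clear if $\xi\le\max(\theta,\tilde\xi)$, so let $\xi>\max(\theta,\tilde\xi)$.

By (17), $Z=\tilde Z$ on $[0,1]$. Hence $D(s)=a([0,s])-\tilde a([0,s])$ satisfies $\int_0^tD(s)Z(t-s)\,ds=0$ for $t\le1$. Since $Z$ is Lipschitz on $[0,1]$ and $Z(0)=1$, differentiation gives $|D(t)|\le C\int_0^t|D(s)|\,ds$ almost everywhere. By Gronwall's inequality, $a=\tilde a$ on $[0,1)$.

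Let $\kappa$ be the left limit at $1$ of the density of $e^{-\theta s}a(ds)$. By (ii) there is a positive measure $\sigma$ on $[0,1)$ such that
$$a=\tilde a=\kappa e^{\theta s}ds+\sigma\ \text{ on }[0,1),\qquad a\le\kappa e^{\theta s}ds\ \text{ on }[1,\infty).$$
Now (iii) gives
$$\xi\le\hat\sigma(\xi)+\frac{\kappa}{\xi-\theta},\qquad\tilde\xi\ge\hat\sigma(\tilde\xi)+\frac{\kappa}{\psi(\tilde\xi-\theta)}.$$
In particular $\kappa\le\tilde\xi\,\psi(\tilde\xi-\theta)$. Since $\hat\sigma(\xi)\le\hat\sigma(\tilde\xi)$, subtraction yields
$$0<\xi-\tilde\xi\le\kappa\Big(\frac1{\xi-\theta}-\frac1{\psi(\tilde\xi-\theta)}\Big)\le\frac{\tilde\xi\,\psi(\tilde\xi-\theta)}{\xi-\theta}-\tilde\xi .$$
The last step is valid because the first two force the bracket to be positive. Thus $\xi(\xi-\theta)\le\tilde\xi\,\psi(\tilde\xi-\theta)$, as required.

*Case 2: $H\beta\to\theta\in\mathbb R$ and $H\lambda\to\infty$.* Let $m=\lfloor H/2\rfloor$. By (8), $\Delta_m$ and $\tilde\Delta_m$ are $O(1/H)$, so (18) gives $H\tilde\lambda\to\infty$. By (9), $\Delta_H$ and $\tilde\Delta_H$ are $o(1/H)$. Hence $\lambda-\tilde\lambda=o(1/H)$.

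*Case 3: $H\beta\to\infty$ and $\beta\to0$.* Here $\Phi(H\beta)/H=\beta$ for large $H$, by Lemma 1. Apply Cases 1 and 2 with $H'=\lceil1/\beta\rceil\le H$. Since $\Phi(1)=1$, they give $W_H\le W_{H'}\le(1+o(1))\beta$.

*Case 4: $\beta$ has a positive limit.* Again $\Phi(H\beta)/H=\beta$. If $\lambda\le\beta+o(1)$, the bound follows from $\tilde\lambda\ge0$. Otherwise $\lambda-\beta$ exceeds a positive constant along a subsequence. Then $\Delta_n$ decays geometrically by (9) with $m=0$, and (7) gives $\log Z_H=H\lambda+O(1)$. By (9) and (17), $\tilde\Delta_H\le2(R-1)e^{\beta H}/\tilde Z_H\to0$. Hence (18) gives $\lambda-\tilde\lambda\to0$. ∎

## 3. ADAPTIVE CONTROL FROM THE OBSERVED COSTS

For given $\alpha$, a control function $u_j$ and an initial state define a system with $Y(x)=\exp(\gamma c(x,u_j(x)))$. The procedure below estimates its moments. It uses only $\delta,g,k,T$ and the observed values of $\gamma c$. No claim is made about its computational cost.

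Assume (C3), let $T$ be large, and put
$$M=\Big\lfloor\frac T{3k}\Big\rfloor,\qquad H=\Big\lfloor\frac{\log(T/k^2)-9\log\log T}{g}\Big\rfloor,\qquad W=W_H+H^{-2}.$$

1. Apply $u_1,\dots,u_k$ in turn, each for $3M$ units of time. Then apply $u_1$ until time $T$.

2. For each $j$ discard the first $M$ observations made under $u_j$. Denote the remaining values of $e^{\gamma c}$ by $Y_0,\dots,Y_{2M-1}$. For $1\le n\le H+1$ compute
$$Z_n^{(j)}=\frac1M\sum_{i<M}Y_iY_{i+1}\cdots Y_{i+n-1}.$$

3. Let $l_j$ be the infimum of $\lambda$ over all systems with $|\log Z_n-\log Z_n^{(j)}|<\frac12H^{-2}$ for these $n$. Put $l_j=g$ if there is no such system.

4. Choose $s$ so that the numbers $q_j=(s-l_j)^+/W$ sum to one. With probability $q_j$, fix $u_j$ at time $T$.

The number $l_j$ is an upper semicontinuous function of the estimates, so the procedure is measurable. Step 4 is a version for $k$ alternatives of Manski's minimax regret rule for outcomes that are known up to intervals [9].

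**Proposition 2.** *Assume (C1)–(C3), and put $\lambda^{(j)}=\sup_xJ_x^\alpha(u_j)$. With probability $1-O((\log T)^{-3})$, uniformly in the model and in $\alpha$,*
$$l_j\le\lambda^{(j)}\le l_j+W\qquad(j=1,\dots,k).$$

Proof. The law of the retained observations under $u_j$ is within $\delta^M$ of the stationary law. Under the stationary law, the products $V_i=Y_i\cdots Y_{i+n-1}$ have mean $Z_n\ge1$ and are at most $R^n$. Hence $\operatorname{Cov}(V_0,V_i)\le Z_nR^n\delta^{(i-n+1)^+}$, and

$$\operatorname{Var}\big(Z_n^{(j)}/Z_n\big)\le CnR^n/M.\tag{19}$$

By Chebyshev's inequality, the true systems satisfy all the constraints in step 3 outside an event of probability at most
$$k\delta^M+CkH^6R^H/M=O((\log T)^{-3}).$$
When they do, the true system for $u_j$, with any initial state, and any system admitted in step 3 together satisfy (17). The assertion follows from the definition of $W_H$. ∎

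**Theorem 2.** *Under (C3), the control given by steps 1–4 has excess (2) at most*
$$(1+o(1))(1-1/k)\,\Phi(\theta)/N,$$
*uniformly over $\alpha$ and all models satisfying (C1) and (C2). For fixed $g<\ell$ and fixed $k$, the upper bound in (5) holds.*

Proof. Let $i$ minimize $\lambda^{(j)}$. By Fatou's lemma for bounded upper limits, the excess is at most $E\sum_jq_j(\lambda^{(j)}-\lambda^{(i)})$. Step 4 gives $\sum_jq_jl_j=s-W\sum_jq_j^2$ and $l_i+Wq_i\ge s$. On the event in Proposition 2, therefore,
$$\sum_{j\ne i}q_j(\lambda^{(j)}-\lambda^{(i)})\le\sum_jq_jl_j-l_i+W(1-q_i)\le W\Big(1-\sum_jq_j^2\Big)\le\Big(1-\frac1k\Big)W.$$
The complementary event contributes $O((\log T)^{-3})$. This is negligible because $\Phi(\theta)$ is bounded away from zero.

Since $H\sim\log T/g$, Theorem 1 applies. It remains to check that $\Phi(H\beta)/H\sim\Phi(\theta)/N$. Along a subsequence on which $\theta$ is bounded, $H\sim N$, and this follows from Lemma 1. If $\theta\to\infty$, both sides eventually equal $\beta$.

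For fixed $g<\ell$ and $k$, take $n=\lfloor\log T/(2\ell-g)\rfloor$ and compute $Z_n^{(j)}$ and $Z_{n+1}^{(j)}$ as in steps 1 and 2. Fix the control function with the least ratio $Z_{n+1}^{(j)}/Z_n^{(j)}$. By (7) and (8), $|\lambda-\log r_n|\le e^{\beta n}$. The loss is at most $g$, and it is at most twice the largest estimation error. So (19) bounds the excess by
$$C\big(e^{\beta n}+\sqrt{nR^n/T}+\delta^M\big),$$
which gives the upper bound in (5). ∎

## 4. LOWER BOUNDS FOR ADAPTIVE CONTROL

In the examples the parameter and the control act only at the top of a ladder of states. Chains of this shape are familiar from lower bounds in reinforcement learning.

Let $E=\{0,\dots,m\}$ with $m\ge1$, and let $0<p\le\delta$ and $0<d<\delta$. Put $\gamma c=0$ at the state $0$ and $\gamma c=g$ elsewhere, and let $Y=e^{\gamma c}$. For $s,s'>0$ let $Q_{s,s'}$ be the matrix whose nonzero entries are
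$$Q(0,1)=p,\quad Q(0,0)=1-p,\quad Q(m,m)=s,\quad Q(m,0)=s',$$
$$Q(i,i+1)=\delta,\quad Q(i,0)=1-\delta\qquad(0<i<m).$$
Let $\Lambda(s,s')$ be the logarithm of the Perron root of the irreducible matrix $(Y(i)Q_{s,s'}(i,j))$. Define
$$\Lambda_-=\Lambda(d,1-d),\qquad\Lambda_+=\Lambda(\delta,1-\delta),$$
$$\Lambda_*=\Lambda\big(\delta^{1-1/k}d^{1/k},\,(1-\delta)^{1-1/k}(1-d)^{1/k}\big).$$

Take $U=A=\{1,\dots,k\}$, $u_j\equiv j$ and $X_0=0$. At each step, with a small probability $\tau>0$, the next state is uniform on $E$. Otherwise it is drawn from $Q_{d,1-d}$ if $v=\alpha$, and from $Q_{\delta,1-\delta}$ if $v\ne\alpha$. Every row of these two matrices gives mass at least $1-\delta$ to the state $0$, so (C1) holds. All transition probabilities are positive.

**Proposition 3.** *If $\omega=1-Tp\,\delta^{m-1}>0$, then*

$$\bar\varepsilon_T\ge\omega\,(1-1/k)(\Lambda_+-\Lambda_-),\qquad\varepsilon_T\ge\omega\,(\Lambda_*-\Lambda_-).\tag{20}$$

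Proof. The geometric mean $\prod_\alpha P^{\alpha v}(i,j)^{1/k}$ does not depend on $v$. Let $\Lambda_-^\tau,\Lambda_+^\tau,\Lambda_*^\tau$ be the logarithmic Perron roots, with the weight $Y$, of the kernel for $v=\alpha$, the kernel for $v\neq\alpha$, and this geometric mean. They tend to $\Lambda_-,\Lambda_+,\Lambda_*$ as $\tau\to0$.

Let $h>0$ be the right eigenvector that corresponds to $\Lambda_-^\tau$. For $\tau=0$,
$$e^{\Lambda_-}h(m)=R\big(d\,h(m)+(1-d)h(0)\big),\qquad e^{\Lambda_-}<R,$$
so $h(m)>h(0)$. This inequality persists for small $\tau$. It implies $YP^{\alpha v}h\ge e^{\Lambda_-^\tau}h$ for every $v$. Hence $u_\alpha$ is optimal and $\lambda_\alpha=\Lambda_-^\tau$.

Fix any adaptive control. Let $V_n^\alpha$ be the random variable inside the outer expectation in (2), regarded as a function of $(\zeta,X_0,\dots,X_T)$. Iterating the last inequality gives

$$V_n^\alpha\ge\Lambda_-^\tau-O(1/n),\tag{21}$$

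uniformly in the history. Given the history, each conditional expectation in (2) is a sum over future paths, and the actions along a path do not depend on $\alpha$. Hölder's inequality applied to these sums, as in Kingman [8], gives

$$\frac1k\sum_\alpha V_n^\alpha\ge\Lambda_*^\tau-O(1/n).\tag{22}$$

Let $G=\{X_i\ne m\text{ for all }i\le T\}$. On $G$ the law of the history is the same for all $\alpha$. Reaching $m$ requires a uniform jump or a complete climb from $0$, so $P(G)\ge\omega-T\tau$.

Use (21) everywhere and (22) on $G$, and average over $\alpha$. The largest excess is then at least $P(G)(\Lambda_*^\tau-\Lambda_-^\tau)^+$. If the control is fixed at time $T$, then for each history in $G$ it has long run cost $\Lambda_+^\tau$ under $k-1$ of the $k$ parameters. Its largest excess is at least $P(G)(1-1/k)(\Lambda_+^\tau-\Lambda_-^\tau)$. Letting $\tau\to0$ gives (20). ∎

**Theorem 3.** *The following bounds hold, even if the models are restricted to finite ones with positive transition probabilities in which, for each $\alpha$, one of the $u_j$ is optimal.*

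(a) *If $g>\ell$, then $\varepsilon_T\ge(1-1/k)\beta$ for every $T$.*

(b) *Under (C3),*
$$\bar\varepsilon_T\ge(1-o(1))(1-1/k)\,\Phi(\theta)/N,\qquad\liminf N\varepsilon_T/\Phi(\theta)>0 .$$
*If in addition $k\to\infty$ or $\liminf\theta\ge\log2$, then the first bound also holds for $\varepsilon_T$.*

(c) *For fixed $g<\ell$, the lower bound in (5) holds for large $T$.*

Proof. (a) Take $m=1$ and $d=1/R$, and let $p\to0$. The weighted matrices become triangular, so $\Lambda(s,s')\to\max\{0,\log(Rs)\}$. Thus $\Lambda_-\to0$, $\Lambda_*\to(1-1/k)\beta$ and $\omega\to1$. Now use (20).

(b) Pass to a subsequence on which $1/k$ converges and $\theta\to\theta_0\in(-\infty,\infty]$. If $\theta_0\ge\log2$, all the assertions follow from (a) and Lemma 1. Suppose that $\theta_0<\log2$.

Solving the eigenvector equations from the top of the ladder shows that $e^{\Lambda(s,s')}$ is the unique root $\rho>Rs$ of

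$$\rho-1+p=p\Big[\frac{R(1-\delta)}{\rho}\sum_{i=0}^{m-2}z^i+z^{m-1}\frac{Rs'}{\rho-Rs}\Big],\qquad z=\frac{e^\beta}{\rho}.\tag{23}$$

Fix $x,b>0$, put $\kappa=x\psi(x-\theta_0)$, and choose
$$m=\lceil N\rceil+1,\qquad p=\frac{\kappa}{(R-1)N^2},\qquad d=\delta e^{-b/N}.$$
Since $T\delta^N=1$, one has $\omega\ge1-p\to1$.

Suppose that $s'\to1-\delta$ and $N\log(\delta/s)\to w\in[0,\infty)$. Substitute $\rho=e^{\xi/N}$ in (23) and multiply by $N$. Since $R(1-\delta)/(R-1)\to1$, the limiting equation on $\xi>\theta_0-w$ is

$$\xi=\kappa\int_0^1e^{(\theta_0-\xi)t}\,dt+\frac{\kappa\,e^{\theta_0-\xi}}{\xi-\theta_0+w}.\tag{24}$$

Its right side decreases from $\infty$ to $0$, so it has a unique root $\xi(w)$. The two sides of (23) are monotone in opposite directions, and therefore $N\Lambda(s,s')\to\xi(w)$.

The root $\xi(w)$ is strictly decreasing in $w$. For $w=0$, (24) reads $\xi(\xi-\theta_0)=\kappa$, so $\xi(0)=y_{\theta_0}(x)$. As $w\to\infty$, $\xi(w)$ tends to the root of $\xi\,\psi(\xi-\theta_0)=\kappa$, which is $x$.

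With $w_*=\lim b/k\le b/2$, Proposition 3 gives
$$\liminf\frac{N\bar\varepsilon_T}{1-1/k}\ge\xi(0)-\xi(b),\qquad\liminf N\varepsilon_T\ge\xi(w_*)-\xi(b)>0 .$$
Let $b\to\infty$ and take the supremum over $x$. The first lower bound becomes $\Phi(\theta_0)$. If $k\to\infty$, then $w_*=0$ and the second one does too.

(c) Take $m=\lceil N\rceil+1$, $p=1/N$ and $d=\delta/2$, so that $\omega\to1$. Consider (23) with $s\in\{d,\delta\}$ and $s'=1-s$. For $\rho\ge1$ the bracket and its derivative in $\rho$ are bounded uniformly in $T$, because $e^\beta<1$. Hence both roots are $1+O(1/N)$.

In this range of $\rho$, replacing $d$ by $\delta$ increases the right side of (23) by
$$p\,z^{m-1}\frac{R(\delta-d)(R-\rho)}{(\rho-R\delta)(\rho-Rd)}\ge\frac{e^{\beta N}}{CN}.$$
Thus $\Lambda_+-\Lambda_-\ge e^{\beta N}/(C'N)$. Since $e^{\beta N}=T^{-(\ell-g)/\ell}$, the assertion follows from (20). ∎

Theorems 2 and 3 prove (4) and (5). They also determine the learning time that is needed uniformly over the small risk condition.

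**Corollary 1.** *Fix $\delta$ and $k$. Let $T(\varepsilon)$ be the least $T$ such that every model satisfying (C1), (C2) and $\delta e^g<1$ has a control, fixed at time $T$, with excess at most $\varepsilon$ for all $\alpha$. Then*
$$\log T(\varepsilon)\sim\Big(1-\frac1k\Big)\frac{\Phi(0)\log(1/\delta)}{\varepsilon}\qquad(\varepsilon\to0).$$
*If arbitrary adaptive controls are allowed, the logarithm of the least time is still of order $1/\varepsilon$.*

Proof. All these models satisfy (C2) with $g=\ell$, so Theorem 2 applies with $\theta=0$. They include the models with $g=\ell-N^{-2}$, to which Theorem 3(b) applies with $\theta\to0$. The worst case excess is therefore asymptotic to $(1-1/k)\Phi(0)\ell/\log T$ for controls fixed at time $T$. It is of order $1/\log T$ for arbitrary controls. By Jensen's inequality it is nonincreasing in $T$, so these relations can be inverted. ∎

Remark. The models used for the lower bound in Corollary 1 satisfy all the assumptions of [6] and have $O(1/\varepsilon)$ states. The two-state models in Theorem 3(a) satisfy the bounded ratio assumption of [6], so each of them separately has a finite learning time. For $\varepsilon<(1-1/k)\log(\delta e^g)$ these times are unbounded. Above the threshold, therefore, no bound on the learning time for such $\varepsilon$ can depend only on $\delta$, $g$, $k$, $\varepsilon$ and the number of states.

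## REFERENCES

[1] A. Bahrami, O. Mortensen and M. S. Talebi, *Near-optimal sample complexity for recursive entropic risk reinforcement learning with a generative model*, arXiv:2610.06931 (2026).

[2] R. Cavazos-Cadena and E. Fernández-Gaucherand, *Controlled Markov chains with risk-sensitive criteria: average cost, optimality equations, and optimal solutions*, Math. Methods Oper. Res. 49 (1999), pp. 299–324.

[3] P. Del Moral, *Feynman–Kac Formulae*, Springer, New York 2004.

[4] G. B. Di Masi and Ł. Stettner, *Infinite horizon risk sensitive control of discrete time Markov processes with small risk*, Systems Control Lett. 40 (2000), pp. 15–20.

[5] K. R. Duffy and S. P. Meyn, *Estimating Loynes' exponent*, arXiv:0910.5431 (2009).

[6] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Risk sensitive adaptive control of discrete time Markov processes*, Probab. Math. Statist. 21 (2001), pp. 493–512.

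[7] A. Essakine and C. Vernade, *Tight sample complexity bounds for entropic best policy identification*, arXiv:2605.13717 (2026).

[8] J. F. C. Kingman, *A convexity property of positive matrices*, Quart. J. Math. Oxford 12 (1961), pp. 283–284.

[9] C. F. Manski, *Minimax-regret treatment choice with missing outcome data*, J. Econometrics 139 (2007), pp. 105–115.

[10] M. Pitera and Ł. Stettner, *Existence of bounded solutions to multiplicative Poisson equations under mixing property*, ESAIM Control Optim. Calc. Var. 30 (2024).

[11] C. M. Rohwer, F. Angeletti and H. Touchette, *Convergence of large-deviation estimators*, Phys. Rev. E 92 (2015), 052104.
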